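\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Condition for the Hessian to Determine the Convergence Rate of Gradient Descent in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-point analysis bounds the iteration count of gradient descent by the count for its linearization plus an overhead. We ask whether the linearized count is also necessary. For twice continuously differentiable, strongly convex functions on a Hilbert space, we show that the worst-case rate is guaranteed to equal the spectral radius of the linearization if and only if the Hessian's modulus of continuity at the minimizer is $o(1/\sqrt{\log(1/s)})$. Let $L$ be the norm of the Hessian there. For step sizes below $1/L$ and every sufficiently small modulus, we find the largest number of iterations that the nonlinearity can add and the largest number that it can save, up to constants depending on the extreme spectral values. For step size $1/L$ and any condition number, we construct a function on an infinite-dimensional space whose Hessian is almost constant and on which gradient descent converges R-superlinearly from every starting point. In $\R^n$, if twice differentiability is not required at the minimizer, the largest improvement of the rate that a small Hessian variation $\zeta$ can produce is of order $\min\{1,n\zeta\}$.
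\end{abstract}

\noindent\textbf{Keywords:} gradient descent, fixed-point iterations, iteration complexity, linearization, modulus of continuity

\section{Introduction}

Gradient descent with a constant step size $\eta$ on a real Hilbert space $X$ is the fixed-point iteration
\begin{equation}\label{eq:iter}
x_{k+1}=F(x_k)
\end{equation}
with $F=I-\eta\nabla f$. Place the minimizer at the origin, and let $0<\mu<L$ be the extreme points of the spectrum of $\nabla^2f(0)$. For $0<\eta<2/L$, the derivative $T=DF(0)$ has spectral radius $\rho=\max\{|1-\eta\mu|,|1-\eta L|\}<1$. The linearized method therefore needs about $\log(1/\epsilon)/\log(1/\rho)$ steps to reduce the error by a factor $\epsilon$.

Polyak \cite{polyak} showed that the nonlinear iteration converges locally at any rate above $\rho$. Vu and Raich \cite{vr} made this quantitative in $\R^n$ for quadratically bounded residuals. Their bound is the linearized count plus a closed-form overhead, which for symmetric $T$ depends on neither $\epsilon$ nor $n$. They proved its tightness for a scalar recursion. This leaves the converse question: must a given vector iteration take about as many steps as its linearization? In a fixed finite dimension, the worst root-convergence factor does equal $\rho$ \cite[Theorem 10.1.4]{or}. That result gives no bound on the count that is uniform in the dimension. Nor does it cover function spaces, where the spectral radius is also used to predict rates, as in \cite{hh}.

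The closest work in infinite dimensions concerns instability. A spectral radius above one implies instability if the residual is $O(\norm{x}^{1+p})$ with $p>0$ \cite[Theorem 5.1.5]{henry}. Gallay, Texier and Zumbrun \cite{gtz} weakened this to a Dini condition for normal $T$, and gave stable counterexamples that are only G\^ateaux differentiable. Rodrigues and Sol\`a-Morales \cite{rs} found a stable $C^1$ map with spectral radius above one. Its derivative is a weighted shift that is approximated by nilpotent operators. A gradient step cannot use this mechanism, since its Jacobian is self-adjoint at every point.

This paper answers the converse question for gradient descent. A \emph{modulus} is a bounded nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$, and $\bar\omega$ denotes its supremum. We consider $C^1$ maps $F:X\to X$ with $F(0)=0$, for which $T=DF(0)$ is self-adjoint and
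\begin{equation}\label{eq:class}
\norm{DF(x)-T}\le\omega(\norm{x})\quad(x\ne0),\qquad 0<\rho=\norm{T}<1-\bar\omega .
\end{equation}
Such a map is a \emph{gradient step} if $DF(x)$ is self-adjoint for all $x$. Equivalently, $F=I-\eta\nabla f$ with $f\in C^2$. By (\ref{eq:class}), $f$ is then strongly convex and has a Lipschitz gradient. The worst-case error and the iteration count are
\[
E_k(r)=\sup_{\norm{x_0}\le r}\norm{x_k},\qquad E_k=E_k(1),\qquad N(\epsilon)=\min\{k:E_k\le\epsilon\}\quad(0<\epsilon<1).
\]
We first bound $N(\epsilon)$ from both sides and show that gradient descent attains both bounds. This identifies the moduli for which $E_k^{1/k}$ must tend to $\rho$. We then treat $\R^n$ with $n$ fixed.

Several ingredients have earlier sources. Lemma~\ref{lem:speed} is a discrete relative of the logarithmic convexity estimates of Agmon and Nirenberg \cite{an}. Exchanging directions with nearly equal growth rates by small rotations is Millionshchikov's method for linear systems \cite{mill}; see also \cite{bv}. The norm of the iterate drives the perturbation in both \cite{gtz} and \cite{rs}. Our main new step is to perform such exchanges \emph{exactly} with one autonomous gradient map, for all orbits at once, although different orbits approach the minimizer at different speeds.

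\section{Iteration Count in a Hilbert Space}

Write $a=\min\{|\lambda|:\lambda\in\sigma(T)\}$, $\ell=\log(1/\epsilon)$ and $w(t)=\omega(e^{-t})$. For gradient descent with $\eta<1/L$, we have $a=1-\eta L$ and $\rho=1-\eta\mu$. The deviation from the linearized count is governed by the two integrals
\[
U(\ell)=\int_0^\ell w(t)\,dt,\qquad S(\ell)=\int_0^\ell\Bigl(w(t)+\min\{1,t\,w(t)^2\}\Bigr)dt .
\]
Some statements require the smallness condition
\begin{equation}\label{eq:small}
\bar\omega\le\tfrac12\min\{a,1-\rho\}.
\end{equation}
Throughout, $c$ and $C$ are positive constants that depend only on $a$ and $\rho$ and may change from line to line.

\begin{theorem}\label{th:bounds}
Assume (\ref{eq:class}). Let $\rho+\bar\omega\le\gamma<1$, $0<r\le1$ and $\omega_j=\omega(r\gamma^j)$. For every $k\ge1$,
\begin{equation}\label{eq:prod}
r\prod_{j=0}^{k-1}(\lambda_j-\omega_j)_+\le E_k(r)\le r\prod_{j=0}^{k-1}(\rho+\omega_j),\qquad
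\lambda_j=\max\Bigl\{a^2,\ \rho^2-\sum_{i=j+1}^{k-1}\omega_i^2\Bigr\}^{1/2}.
\end{equation}
If (\ref{eq:small}) also holds, then for all $0<\epsilon<1$,
\begin{equation}\label{eq:count}
-C\bigl(1+S(\ell)\bigr)\le N(\epsilon)-\frac{\log(1/\epsilon)}{\log(1/\rho)}\le C\bigl(1+U(\ell)\bigr).
\end{equation}
\end{theorem}

\noindent Appendix~\ref{app:bounds} contains the proof. The upper bounds are the usual scalar majorization. The lower bounds hold for each individual map, in any dimension and without a spectral gap. If the Jacobian is Lipschitz or H\"older continuous, then $U$ and $S$ are bounded. Under (\ref{eq:small}), the leading term in \cite{vr} is then correct for every such map, up to an additive constant independent of the dimension.

The two sides of (\ref{eq:count}) differ by the term $tw(t)^2$. Our main result shows that this term is necessary, even for gradient steps.

\begin{theorem}\label{th:sharp}
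Let $0<a<\rho<1$, and let $T$ be any self-adjoint operator with spectrum $[a,\rho]$ on a separable Hilbert space. Let $\omega$ be any modulus satisfying (\ref{eq:small}). There are odd gradient steps $F_-$ and $F_+$ with derivative $T$ at the origin, $C^\infty$ elsewhere, that satisfy (\ref{eq:class}) and whose iteration counts obey
\[
N_-(\epsilon)\le\frac{\log(1/\epsilon)}{\log(1/\rho)}-cS(\ell)+C,\qquad
N_+(\epsilon)\ge\frac{\log(1/\epsilon)}{\log(1/\rho)}+cU(\ell)-C
\]
for all $0<\epsilon<1$.
\end{theorem}

\noindent Theorem~\ref{th:sharp} is proved in Appendix~\ref{app:sharp}. The saving holds for all starting points in the unit ball simultaneously. For $\omega(s)\asymp(\log(1/s))^{-p}$ near zero, the two theorems give the following orders as $\ell\to\infty$.
\begin{center}
\begin{tabular}{l|cccc}
 & $p>1$ & $p=1$ & $\frac12<p<1$ & $0<p\le\frac12$\\ \hline
largest delay & $O(1)$ & $\log\ell$ & $\ell^{1-p}$ & $\ell^{1-p}$\\
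largest saving & $O(1)$ & $\log\ell$ & $\ell^{2-2p}$ & $\ell$
\end{tabular}
\end{center}
At $p=1/2$ the saving becomes a fixed fraction of the count, so the rate itself changes. The same threshold applies to every stable step size and needs no regularity of $\omega$.

\begin{theorem}\label{th:threshold}
Fix $0<\mu<L$ and $0<\eta<2/L$. Put $\rho=\max\{|1-\eta\mu|,|1-\eta L|\}$, and let $\omega$ be a modulus with $\bar\omega<1-\rho$. The following are equivalent.
\begin{enumerate}
\item[(i)] $E_k^{1/k}\to\rho$ for every gradient step $I-\eta\nabla f$, on any Hilbert space, that satisfies (\ref{eq:class}) and for which $\sigma(\nabla^2f(0))$ has minimum $\mu$ and maximum $L$.
\item[(ii)] $\omega(s)^2\log(1/s)\to0$ as $s\to0$.
\end{enumerate}
Moreover, if (\ref{eq:class}), (\ref{eq:small}) and (ii) hold, then $\limsup_k\norm{x_k}^{1/k}=\rho$ for all $x_0$ in the unit ball outside a set of first category.
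\end{theorem}

\noindent Beyond this threshold, the rate can move to the opposite end of the spectrum.

\begin{theorem}\label{th:collapse}
Let $0<\mu<L$, and let $H$ be self-adjoint with spectrum $[\mu,L]$ on a separable Hilbert space.
\begin{enumerate}
\item[(a)] Let $0<\eta<1/L$ and $T=I-\eta H$. Suppose that the modulus $\omega$ satisfies (\ref{eq:small}) and that $\omega(s)^2\log(1/s)\to\infty$ as $s\to0$. Then some gradient step with derivative $T$ satisfies (\ref{eq:class}) and
\[
\lim_kE_k^{1/k}=\lim_k\norm{x_k}^{1/k}=1-\eta L\qquad\text{for every }x_0\ne0 .
\]
\item[(b)] For every $\zeta>0$ there is a strongly convex $f\in C^2$, with minimizer $0$, $\nabla^2f(0)=H$ and $\sup_x\norm{\nabla^2f(x)-H}\le\zeta$, on which gradient descent with step size $1/L$ satisfies $E_k^{1/k}\to0$. In particular, it converges R-superlinearly from every starting point.
\end{enumerate}
\end{theorem}

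\noindent Both theorems are proved in Appendix~\ref{app:threshold}. In part (a), gradient descent has the asymptotic rate that it would have if the Hessian were $LI$. In part (b), with $\zeta$ small, the Hessian has condition number close to $L/\mu$ at every point, yet no orbit is asymptotically slow.

\section{Extension to a Fixed Finite Dimension}

In $\R^n$, differentiability of $F$ at the fixed point forces the rate $\rho$ \cite{or}. The phenomenon persists if we only ask that the Jacobian stay close to a fixed matrix. Fix $0<a<\rho<1$. Call $F:\R^n\to\R^n$ \emph{$\zeta$-admissible} if it is the gradient of a $C^1$ function, vanishes at the origin, is $C^\infty$ elsewhere, and satisfies
\[
\norm{DF(x)-T}\le\zeta\qquad(x\ne0)
\]
for some symmetric matrix $T$ with extreme eigenvalues $a$ and $\rho$. For $\zeta<1-\rho$, such a map is the gradient descent operator of a strongly convex function with a Lipschitz gradient. Let $R(n,\zeta)$ be the infimum of $\limsup_kE_k^{1/k}$ over all $\zeta$-admissible maps.

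\begin{theorem}\label{th:finite}
There is $\zeta_0=\zeta_0(a,\rho)>0$ such that, for all $n\ge2$ and $0<\zeta\le\zeta_0$,
\[
c\min\{1,n\zeta\}\le\rho-R(n,\zeta)\le2\min\{1,n\zeta\}.
\]
Moreover, $R(n,\zeta)\le a+\zeta$ whenever $n\ge C\zeta^{-2}$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:finite}. A variation of size $\zeta$ can worsen the rate by at most $\zeta$, because $\norm{F(x)}\le(\rho+\zeta)\norm{x}$. While $n\zeta\le1$, it can improve the rate of every orbit by an amount of order $n\zeta$. Stopping the construction at a small radius gives a $C^\infty$ function that shows the improved rate down to any prescribed accuracy.

\section{Conclusions}

In Hilbert space, the Hessian at the minimizer is guaranteed to determine the worst-case rate of gradient descent exactly when its modulus of continuity is $o(1/\sqrt{\log(1/s)})$. For $\eta<1/L$ and under (\ref{eq:small}), the largest delay and the largest saving relative to the linearized count are $U$ and $S$, up to constants. Our examples are built for a given step size, so they describe the limits of linearization and do not provide a faster algorithm. The best constants, and the corresponding thresholds for momentum methods, are not determined here.

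\appendix

\section{Proof of Theorem~\ref{th:bounds}}\label{app:bounds}

Put $\Lambda(p)=\norm{Tp}/\norm{p}$ for $p\ne0$. A relative perturbation of size $\zeta$ can lower $\Lambda$ only at second order.

\begin{lemma}\label{lem:speed}
If $p,p'\ne0$ and $\norm{p'-Tp}\le\zeta\norm{p}$, then $\Lambda(p')^2\ge\Lambda(p)^2-\zeta^2$.
\end{lemma}

\begin{proof}
We may assume $\norm p=1$ and $\Lambda(p)>\zeta$. Since $T$ is self-adjoint,
\[
\norm{Tp'}\ge\ip{p'}{Tp}\ge\tfrac12\bigl(\norm{p'}^2+\Lambda(p)^2-\zeta^2\bigr)\ge\norm{p'}\sqrt{\Lambda(p)^2-\zeta^2}.\qedhere
\]
\end{proof}

\noindent\textbf{Step 1: the product bounds.}
Integrating (\ref{eq:class}) along a segment gives $\norm{F(x)}\le(\rho+\omega(\norm x))\norm x$. Hence $\norm{x_j}\le r\gamma^j$ whenever $\norm{x_0}\le r$, and the upper bound in (\ref{eq:prod}) follows.

Let $G_k$ be the product in the lower bound; we may assume $G_k>0$. For a unit vector $p$, put $\psi(x)=\ip{p}{F^k(x)}$. Then $\nabla\psi(x_0)=p_0$, where
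\[
p_k=p,\qquad p_j=DF(x_j)^*p_{j+1},\qquad \norm{p_j-Tp_{j+1}}\le\omega_j\norm{p_{j+1}} .
\]
Take $\Lambda(p)$ close to $\rho$. By Lemma~\ref{lem:speed} and downward induction on $j$, the $p_j$ are nonzero and
\[
\Lambda(p_{j+1})^2\ge\max\Bigl\{a^2,\ \Lambda(p)^2-\sum_{i=j+1}^{k-1}\omega_i^2\Bigr\},\qquad
\norm{p_j}\ge\bigl(\Lambda(p_{j+1})-\omega_j\bigr)\norm{p_{j+1}} .
\]
Thus, for any $0<\kappa<G_k$, we can choose $p$ so that $\norm{\nabla\psi}>\kappa$ throughout the ball $\norm x\le r$.

Let $\mathcal B$ be a closed ball inside this one, with center $z$ and radius $r'$. The function $\psi$ is continuous and bounded on $\mathcal B$. Ekeland's principle \cite{ekeland} gives $y\in\mathcal B$ with
\[
\psi(y)\ge\psi(z)+\kappa\norm{y-z},\qquad \psi(x)\le\psi(y)+\kappa\norm{x-y}\quad(x\in\mathcal B).
\]
Since $\norm{\nabla\psi(y)}>\kappa$, the point $y$ lies on the boundary of $\mathcal B$. Letting $\kappa\to G_k$, we obtain
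\begin{equation}\label{eq:spread}
\sup_{y\in\mathcal B}\norm{F^k(y)-F^k(z)}\ge r'G_k .
\end{equation}
The case $z=0$, $r'=r$ completes the proof of (\ref{eq:prod}).

\medskip\noindent\textbf{Step 2: the iteration count.}
Assume (\ref{eq:small}). Take $r=1$ and $\gamma=(1+\rho)/2$, and put
\[
\alpha=\log\frac1\rho,\qquad \beta=\log\frac2{1+\rho},\qquad\text{so that }\omega_j=w(\beta j).
\]
We have $\lambda_j-\omega_j\ge a/2$ and $\rho-\lambda_j\le\rho^{-1}\min\{1,\sum_{j<i<k}\omega_i^2\}$. We claim that
\begin{equation}\label{eq:sum}
\sum_{j<k}\min\Bigl\{1,\sum_{j<i<k}\omega_i^2\Bigr\}\le2\sum_{i<k}\min\{1,i\omega_i^2\}.
\end{equation}
Let $i_0$ be the largest $i<k$ with $i\omega_i^2\ge1$, or $0$ if there is none. The terms with $j\ge i_0$ sum to at most $\sum_{i_0<i<k}i\omega_i^2$, and each summand here is less than $1$. The remaining terms sum to at most $i_0$. By monotonicity, $\min\{1,i\omega_i^2\}\ge i/i_0$ for $1\le i\le i_0$, and these numbers sum to at least $i_0/2$. This proves (\ref{eq:sum}). Taking logarithms in (\ref{eq:prod}) now gives
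\begin{equation}\label{eq:logs}
-\alpha k-C\sum_{i<k}\bigl(\omega_i+\min\{1,i\omega_i^2\}\bigr)\le\log G_k\le\log E_k\le-\alpha k+C\sum_{i<k}\omega_i .
\end{equation}

Let $k=N(\epsilon)$, so that $E_k\le\epsilon<E_{k-1}\le\gamma^{k-1}$ and $\beta(k-1)<\ell$. For $i\ge2$ and $t\in[\beta(i-1),\beta i]$ we have $w(t)\ge\omega_i$ and $t\ge\beta i/2$. The two sums in (\ref{eq:logs}) are therefore at most $C(1+S(\ell))$ and $C(1+U(\ell))$. The lower bound at $k$ and the upper bound at $k-1$ yield (\ref{eq:count}). \qed

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

Let $T$ be self-adjoint with $\sigma(T)\subset[a,\rho]$. Call $t(x)=\log(1/\norm x)$ the \emph{depth} of $x\neq0$, and put $\bar\beta=\log(2/a)$. Every map in this appendix differs from $T$ by a map that vanishes at $0$ and has Lipschitz constant at most $\frac12\min\{a,1-\rho\}$. Consequently
\begin{equation}\label{eq:steps}
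\beta\le t(F(x))-t(x)\le\bar\beta .
\end{equation}
Such an $F$ is onto, by the contraction principle. Each nonzero point of the unit ball therefore lies on an orbit that starts at a depth in $[0,\bar\beta]$. To bound $N(\epsilon)$ from above, it suffices to consider these orbits.

Let $a\le b<\rho$, let $M,m\ge1$ be integers, and put $d=(\rho-b)/M$. A \emph{$(b,M,m)$-layout} is a family of mutually orthogonal, mutually isometric, closed $T$-invariant subspaces $V_{j,i}$, for $0\le j\le m$ and $1\le i\le M$, such that, with $X_j=\bigoplus_iV_{j,i}$,
\begin{itemize}
\item the spectrum of $T$ on $V_{0,i}$ lies in $[b+(i-1)d,\,b+id]$;
\item the spectrum of $T$ on $X_1,\dots,X_m$ lies in $[b-d,b]$;
\item the spectrum of $T$ on $X_0^\perp$ lies in $[a,b]$.
\end{itemize}
Thus $X_0$ holds all slow directions, and $X_1,\dots,X_m$ are reservoirs of faster ones. If $X$ is separable, $\sigma(T)=[a,\rho]$ and $b>a$, then layouts exist for all $M$ and $m$. Indeed, take the spectral subspaces of the intervals $(b+(i-1)d,b+id]$ and of $mM$ disjoint open subintervals of $(\max\{a,b-d\},b)$. They are all separable and infinite-dimensional, hence isometric.

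The following lemma provides a spherical shell that every orbit crosses quickly.

\begin{lemma}\label{lem:shell}
There are an integer $A\ge1$ and a number $h_0>0$, depending only on $a$ and $\rho$, with $Ah_0\le\frac12\min\{a,1-\rho\}$ and the following property. Suppose that $T$ has a $(b,M,m)$-layout and that $(\rho-b)/M\le h\le h_0$. Put
\[
\Theta=\frac{AmM}{h},\qquad \vartheta=b+A\Bigl(h+\frac{\rho-b}{m}\Bigr).
\]
For every $s\in\R$ there is an even $C^\infty$ function $\phi$, supported in the shell $s<t(x)<s+\Theta$, with $\norm{\nabla^2\phi}\le Ah$. If an orbit of $T+\nabla\phi$ starts at a depth in $[s,s+\bar\beta]$ and first has depth at least $s+\Theta$ at step $\nu$, then
\[
\nu\ge\Theta/(2\bar\beta)\qquad\text{and}\qquad\norm{x_\nu}\le\vartheta^\nu\norm{x_0}.
\]
\end{lemma}

\noindent We call a shell \emph{standard} if $m=4A$, $8A\le M\le(\rho-a)/h$ and $b=\rho-Mh/2$. Then $b>a$ and
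\begin{equation}\label{eq:standard}
\Theta=4A^2M/h,\qquad \vartheta\le\rho-Mh/4 .
\end{equation}

\medskip\noindent\textbf{Step 1: construction of $F_-$.}
Let $j_0$ be the least integer with $2^{j_0}\ge8\bar\beta$. For $j\ge j_0$, put $I_j=[2^j,2^{j+1})$ and $w_j=w(2^{j+1})$. We define $q=F_--T$ according to depth, with $q=0$ wherever it is not specified.

Fix a smooth function $0\le\chi\le1$, supported in $(1,3/2)$ and equal to $1$ on $[9/8,11/8]$. Put $c_0=1/(1+\sup|\chi'|)$. On the first half of $I_j$, set
\begin{equation}\label{eq:radial}
q(x)=-c_0w_j\,\chi\bigl(2^{-j}t(x)\bigr)\,x .
\end{equation}
The derivative of this field is self-adjoint and has norm at most $w_j$.

For the second half of $I_j$, fix $c_1=c_1(a,\rho)>0$ so small that
\[
c_1\le h_0,\qquad \frac{\rho-a}{c_1}\ge8A,\qquad \frac{Ac_1}{\rho\beta}\le\frac{c_0}{8\bar\beta},
\]
and put
\[
h=c_1w_j,\qquad M=\Bigl\lfloor\min\Bigl\{\frac{2^{j-1}h}{4A^2},\ \frac{\rho-a}{h}\Bigr\}\Bigr\rfloor .
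\]
If $M\ge8A$, place as many consecutive standard shells in this half as fit, and let $q=\nabla\phi$ on each. Since $\Theta\le2^{j-1}$, their total width is at least $2^{j-2}$. If $M<8A$, place none; in that case $2^jw_j\le C$.

The field $q$ is odd and is $C^\infty$ off the origin. Its derivative is self-adjoint, with $\norm{Dq(x)}\le\omega(\norm x)$ and $\norm{q(x)}\le\omega(\norm x)\norm x$. Hence $F_-$ is $C^1$, has derivative $T$ at the origin, and is a gradient step satisfying (\ref{eq:class}).

\medskip\noindent\textbf{Step 2: counting the saved iterations.}
Consider an orbit that starts at a depth in $[0,\bar\beta]$. Define the \emph{gain} of step $i$ as $t(x_{i+1})-t(x_i)-\alpha$, and assign it to the depth $t(x_i)$. Gains outside the shells are nonnegative.

By (\ref{eq:steps}), at least $2^j/(8\bar\beta)$ iterates in the first half of $I_j$ have $\chi=1$. That half therefore contributes at least $c_02^jw_j/(8\bar\beta)$. The second half contains at most $2^j/\beta$ iterates, each with gain at least $-Ah/\rho$. By the choice of $c_1$, every initial segment of the steps in $I_j$ has nonnegative total gain.

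If shells are present, Lemma~\ref{lem:shell} and (\ref{eq:standard}) show that crossing all of them gains at least
\[
\frac{2^{j-2}}{2\bar\beta}\cdot\frac{Mh}{4}\ge c\,2^j\min\{1,2^jw_j^2\}.
\]
If they are absent, then $2^jw_j^2\le Cw_j$. In both cases the total gain in $I_j$ is at least
\[
c\,2^j\bigl(w_j+\min\{1,2^jw_j^2\}\bigr).
\]
Since $w$ is nonincreasing, this is at least $c\,(S(2^{j+2})-S(2^{j+1}))$.

Let $k$ be the first index with $t(x_k)\ge\ell$. Summing over those $j$ with $2^{j+1}\le\ell$, and using the nonnegativity of the last partial sum, we get
\[
\ell+\bar\beta\ge t(x_k)\ge\alpha k+cS(\ell)-C .
\]
This is the bound on $N_-$.

\medskip\noindent\textbf{Step 3: construction of $F_+$.}
Use (\ref{eq:radial}) with the opposite sign and no shells. Given $\ell$, let $\tau=\min\{\rho-a,1/\ell\}$, and start from a unit vector in the spectral subspace of $[\rho-\tau,\rho]$. The orbit stays in this subspace. Each gain is at most $C\tau$, and at most $C\tau-cw_j$ at depths in $I_j$ where $\chi=1$. The first $k$ with $t(x_k)\ge\ell$ is at most $\ell/\beta+1$. Summing as in Step 2 gives $\ell\le\alpha k-cU(\ell)+C$, which is the bound on $N_+$. \qed

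\subsection{Proof of Lemma~\ref{lem:shell}}

We exchange the slow space $X_0$ with each reservoir in turn. The exchanges have to be exact, since a small remainder left in $X_0$ would soon dominate the error. The next lemma achieves this with a gradient field.

\begin{lemma}\label{lem:steer}
Let $Y$ be a Hilbert space and $W(t):Y\to X$, $t\in\R$, a path of linear isometries that is $C^\infty$ in operator norm. Put $B=W^*TW$ and $v(x)=W(t(x))^*x$, with $v(0)=0$. Assume that, for all $t$,
\begin{equation}\label{eq:slow}
\norm{W^{(i)}(t)}\le h\quad(i=1,2,3),\qquad \norm{TW(t)-W(t)B(t)}\le h ,
\end{equation}
where $h$ is sufficiently small in terms of $a$ and $\rho$. Assume also that on each of $(-\infty,s_1]$ and $[s_2,\infty)$ the path is constant and has $T$-invariant range. Then there is an even $C^\infty$ function $\phi$, supported in $s_1-\log(1/a)\le t(x)\le s_2$, with $\norm{\nabla^2\phi}\le Ch$, such that $F=T+\nabla\phi$ satisfies
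\begin{equation}\label{eq:v}
\norm{v(F(x))}\le(\rho+Ch)\norm{v(x)} .
\end{equation}
Moreover, if $P$ is an orthogonal projection that commutes with $T$, and $PW\equiv0$ or $PW\equiv W$, then
\begin{equation}\label{eq:P}
\norm{PF(x)}\le(\norm{TP}+Ch)\norm{Px}.
\end{equation}
\end{lemma}

\noindent In what follows the constants $C$ do not depend on $A$. We choose $A$ large first, and then $h_0$ small.

\medskip\noindent\textbf{Step 1: a path from $X_j$ to $X_0$.}
Fix $1\le j\le m$. Put the $M$ subspaces of $X_j$ at positions $1-M,\dots,0$, and put $V_{0,i}$ at position $i$. Let $Q_i$ be an isometry from a fixed Hilbert space $Y_0$ onto the subspace at position $i$. We take $Y=Y_0^M$ and describe $W$ by its block columns $p=0,\dots,M-1$. Initially column $p$ equals $Q_{-p}$.

The motion has rounds $r=1,\dots,2M-1$, each of length $C_0/h$. In round $r$, every column with $p<r\le p+M$ is
\[
\cos\theta(t)\,Q_{r-1-2p}+\sin\theta(t)\,Q_{r-2p},
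\]
and the other columns stay fixed. Here $\theta$ is a rescaled copy of one smooth function that rises from $0$ to $\pi/2$ and is constant near both ends. Column $p$ finishes at $Q_{M-p}$. So $W$ initially maps onto $X_j$ and finally onto $X_0$.

In each round, different columns occupy disjoint sets of positions. The moving columns use disjoint pairs within $[1-r,2M-r]$. Those that have not started are at positions at most $-r$, and those that have finished are at positions at least $2M-r+1$. Therefore $W$ is an isometry, and the norm of each derivative of $W$ is the largest of its column norms. For a large absolute constant $C_0$, this gives the first part of (\ref{eq:slow}).

On one position, or on two adjacent ones, $T$ is within $d\le h$ of a scalar. Hence $\norm{TW-WB'}\le h$ for some block-scalar operator $B'$. Since $TW-WB=(I-WW^*)(TW-WB')$, the second part of (\ref{eq:slow}) follows.

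\medskip\noindent\textbf{Step 2: assembling the shell.}
Divide $[s,s+\Theta)$ into $m$ phases of width $\Delta=AM/h$, with $A\ge2C_0+2\bar\beta$. In phase $j$, apply Lemma~\ref{lem:steer} to the path of Step 1, starting the motion at $s_1=s+(j-1)\Delta+\bar\beta$. The resulting function is supported in the interior of that phase. Let $\phi$ be the sum of these $m$ functions. Then $\norm{\nabla^2\phi}\le Ch\le Ah$.

By (\ref{eq:steps}), an orbit as in the statement spends at most $C\Delta$ steps in each phase, and $\nu\bar\beta\ge\Theta-\bar\beta\ge\Theta/2$. It enters phase $j$ at a depth at most $s_1$ and leaves at a depth at least $s_2$. Let $P_j$ be the projection onto $X_j$. It follows that $\norm{v(x)}$ equals $\norm{P_jx}$ on entry and $\norm{P_0x}$ on exit.

\medskip\noindent\textbf{Step 3: the average rate.}
Put $y_k=x_k/(b+Ch)^k$ and $\xi_j=\norm{P_jx_0}$. Let $\Gamma\ge1$ be $(\rho+Ch)/(b+Ch)$ raised to the largest number of steps in a phase, so that $\log\Gamma\le C(\rho-b)\Delta$. During phase $j$, inequalities (\ref{eq:v}) and (\ref{eq:P}) give three facts.
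\begin{itemize}
\item The components of $y$ in $X_i$, $i\notin\{0,j\}$, and in $Z=(X_0\oplus\dots\oplus X_m)^\perp$ do not increase in norm.
\item The component in $X_0\oplus X_j$ grows by a factor at most $\Gamma$.
\item The final $\norm{P_0y}$ is at most $\Gamma$ times the initial $\norm{P_jy}$.
\end{itemize}
So phase $j$ begins with $\norm{P_jy}\le\xi_j$ and $\norm{P_0y}\le\Gamma\xi_{j-1}$. It ends with
\[
\norm{(P_0+P_j)y}^2\le\Gamma^4(\xi_{j-1}^2+\xi_j^2),
\]
and $\norm{P_jy}$ does not increase afterwards. Summing over $j$ and adding the component in $Z$ gives $\norm{y_\nu}^2\le2\Gamma^4\norm{x_0}^2$. Since $\nu\ge cm\Delta$ and $\Delta\ge1/h$,
\[
\Bigl(\frac{\norm{x_\nu}}{\norm{x_0}}\Bigr)^{1/\nu}\le(b+Ch)\exp\Bigl(Ch+C\,\frac{\rho-b}{m}\Bigr)\le b+C\Bigl(h+\frac{\rho-b}{m}\Bigr).
\]
This is at most $\vartheta$ when $A$ is large. \qed

\subsection{Proof of Lemma~\ref{lem:steer}}

We look for $\phi=\ip{v}{g}$ with $g:X\setminus\{0\}\to Y$. On the set $\{v=0\}$, its gradient is $Dv^*g$, an arbitrary normal vector. We use this freedom to make that set invariant.

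\medskip\noindent\textbf{Step 1: the equation for $g$.}
Off the origin, $\norm{Dv}\le1+h\le2$, so $v$ is $2$-Lipschitz on $X$. For $x\ne0$ and $g\in Y$ with $\norm g\le a\norm x/4$, put
\[
z(x,g)=Tx+Dv(x)^*g,\qquad \Phi(x,g)=g+B(t(x))v(x)-v(z(x,g)).
\]
Then $a\norm x/2\le\norm{z}\le2\norm x$. Multiplying $(x,g)$ by $\lambda>0$ and replacing $W$ by $W(\cdot+\log\lambda)$ multiplies $v$, $z$ and $\Phi$ by $\lambda$, and preserves (\ref{eq:slow}). It therefore suffices to estimate $\Phi$ for $1/2<\norm x<2$.

Write $W_0=W(0)$, $B_0=B(0)$ and $v(y)=W_0^*y+e(y)$. On the annulus $a/8<\norm y<8$, the function $t(y)$ and its first three derivatives are bounded by $C$. By (\ref{eq:slow}), $e(y)$ and $B(t(y))-B_0$ are bounded there by $Ch$, together with their first three derivatives. Using $W_0^*W_0=I$, we have
\[
\Phi=(B_0W_0^*-W_0^*T)x+\bigl(B(t(x))-B_0\bigr)v(x)+B_0e(x)-W_0^*De(x)^*g-e(z(x,g)).
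\]
The operator in the first term has norm at most $h$, by (\ref{eq:slow}). The first two derivatives of $z$ are bounded by $C$. Hence $\Phi$ and its first two derivatives in $(x,g)$ are bounded by $Ch$.

For small $h$, the map $\Phi(x,\cdot)$ is thus a $\frac12$-contraction of the ball $\norm g\le a\norm x/4$ into its interior. Its unique fixed point $g(x)$ is $C^\infty$ by the implicit function theorem, and satisfies
\begin{equation}\label{eq:exact}
v\bigl(Tx+Dv(x)^*g(x)\bigr)=B(t(x))\,v(x).
\end{equation}
Differentiating $g=\Phi(x,g)$ twice and undoing the scaling, we get
\[
\norm{D^ig(x)}\le Ch\norm x^{1-i},\qquad \norm{D^iv(x)}\le C\norm x^{1-i}\qquad(i=0,1,2).
\]
Therefore $\phi=\ip vg$ has $\norm{\nabla^2\phi}\le Ch$.

Suppose that $t(x)\le s_1-\log(1/a)$ or $t(x)\ge s_2$. Then $W(t(Tx))=W(t(x))$, and $W^*T=BW^*$ at this value of $t$. Thus $\Phi(x,0)=0$ and $g(x)=0$. This proves the claim on the support, and shows that $\phi$ extends smoothly to the origin.

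\medskip\noindent\textbf{Step 2: the two inequalities.}
We have $F(x)=Tx+Dv(x)^*g(x)+Dg(x)^*v(x)$. By (\ref{eq:exact}) and the Lipschitz bound on $v$,
\[
\norm{v(F(x))-B(t(x))v(x)}\le2\norm{Dg(x)}\,\norm{v(x)}\le Ch\norm{v(x)} .
\]
Since $\norm B\le\rho$, this gives (\ref{eq:v}).

For $P$ as in the statement, the reflection $J=I-2P$ commutes with $T$ and satisfies $JW=\pm W$, with one sign for all $t$. Hence
\[
v(Jx)=\pm v(x),\qquad z(Jx,\pm g)=Jz(x,g),\qquad \Phi(Jx,\pm g)=\pm\Phi(x,g).
\]
Uniqueness of the fixed point gives $g(Jx)=\pm g(x)$, so $\phi\circ J=\phi$. The case $P=I$ shows that $\phi$ is even. In general,
\[
2\norm{P\nabla\phi(x)}=\norm{\nabla\phi(x)-\nabla\phi(Jx)}\le Ch\norm{x-Jx}=2Ch\norm{Px},
\]
which implies (\ref{eq:P}). \qed

\section{Proofs of Theorems~\ref{th:threshold} and~\ref{th:collapse}}\label{app:threshold}

\subsection{Proof of Theorem~\ref{th:threshold}}

Condition (ii) says that $tw(t)^2\to0$. Assume it. The upper bound in (\ref{eq:prod}) gives $\limsup E_k^{1/k}\le\rho$. For the lower bound, fix $\theta>0$ and take $r=e^{-\theta k}$. Then $\sum_{i<k}\omega_i^2\le k\,w(\theta k)^2\to0$, so $\liminf E_k^{1/k}\ge e^{-\theta}\rho$. Letting $\theta\to0$ proves (i).

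If (\ref{eq:small}) also holds, then $G_k^{1/k}\to\rho$ by (\ref{eq:logs}). By (\ref{eq:spread}), for $0<\rho'<\rho$ and any $K$, the closed set
\[
\{x:\norm x\le1,\ \norm{F^k(x)}\le(\rho')^k\text{ for all }k\ge K\}
\]
contains no ball. The union over rational $\rho'$ and integer $K$ is of first category, which proves the last assertion.

Now suppose that (ii) fails, so that $t_iw(t_i)^2\ge\kappa$ for some $\kappa\in(0,1]$ and $t_i\to\infty$. By monotonicity, $S(t_i)\ge\kappa t_i/2$. Put $\lambda_+=1-\eta\mu$ and $\lambda_-=1-\eta L$. Choose $a\in(0,\rho)$ larger than each of $|\lambda_+|,|\lambda_-|$ that is less than $\rho$. Apply Theorem~\ref{th:sharp} on the interval $[a,\rho]$, with $\omega$ truncated so that (\ref{eq:small}) holds. The truncation does not affect $w(t)$ for large $t$. Taking $\epsilon=e^{-t_i}$ shows that $\liminf E_k^{1/k}<\rho$ for $F_-$.

Form a direct sum of two maps. The first is $F_-$ if $\lambda_+=\rho$, and multiplication by $\lambda_+$ on $\R$ otherwise. The second is $-F_-$ if $\lambda_-=-\rho$, and multiplication by $\lambda_-$ otherwise. The sum is a gradient step satisfying (\ref{eq:class}), and the spectrum of its derivative has extreme points $\lambda_\pm$. Since $F_-$ is odd, the orbits of $-F_-$ and $F_-$ have the same norms. The worst-case error of the sum is thus at most $\sqrt2$ times the larger of $a^k$ and the worst-case error of $F_-$. Hence (i) fails. \qed

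\subsection{Proof of Theorem~\ref{th:collapse}}

\textbf{Part (a).} Here $a=1-\eta L$. With the notation of Appendix~\ref{app:sharp}, take
\[
h_j=c_1w_j,\qquad M_j=\lceil1/h_j\rceil,\qquad m_j=\lceil2^{j/2}h_j\rceil,\qquad b_j=a+\frac{\rho-a}{j+2}.
\]
By hypothesis, $h_j\to0$ and $2^{j/2}h_j\to\infty$. The shells of Lemma~\ref{lem:shell} with these parameters have $\vartheta_j\to a$, $\Theta_j\to\infty$ and $\Theta_j=O(2^{j/2}/h_j)=o(2^j)$. For all large $j$, fill $I_j$ with as many of them as fit. As before, this defines a gradient step satisfying (\ref{eq:class}).

An orbit crosses a shell in $I_j$ in at most $(\Theta_j+\bar\beta)/\log(1/\vartheta_j)$ steps. The part of $[0,\ell]$ not covered by complete shells consists of $O(\log\ell)$ intervals of total length $o(\ell)$. By (\ref{eq:steps}) it contains $o(\ell)$ iterates. Hence $N(\epsilon)\le(1+o(1))\ell/\log(1/a)$, that is, $\limsup E_k^{1/k}\le a$. Every orbit eventually enters the unit ball. Finally, $\norm{F(x)}\ge(a-\omega(\norm x))\norm x$ gives $\liminf\norm{x_k}^{1/k}\ge a$ for $x_0\ne0$.

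\medskip\noindent\textbf{Part (b).} Now $T=I-H/L$ has spectrum $[0,\rho]$. Put $a_i=2^{-i}a_0$ with $a_0>0$ small. Let $T_0=T$ and, for $i\ge1$, let $T_i=\max\{T,a_i\}$ in the sense of functional calculus. Then $\sigma(T_i)=[a_i,\rho]$ and $\norm{T_i-T}\le a_i$. Apply Lemma~\ref{lem:shell} to $T_i$, with $b=3a_i/2$, $h$ small, $M=\lceil1/h\rceil$ and $m$ large. This gives a shell with $\norm{\nabla^2\phi}\le a_i$ and $\vartheta\le2a_i$.

Set $F=T$ at negative depths, and divide the remaining depths into consecutive stages $i=1,2,\dots$. Stage $i$ begins with an interval of length one on which
\[
F=\nabla\bigl[\tfrac12\ip{\widetilde T(t(x))x}{x}\bigr],
\]
where $\widetilde T$ passes from $T_{i-1}$ to $T_i$ by a fixed smooth cutoff. The rest of the stage consists of consecutive copies of the $i$-th shell, on which $F=T_i+\nabla\phi$. Throughout stage $i$, both $\norm{DF(x)-T}$ and $\norm{F(x)-Tx}/\norm x$ are at most an absolute constant times $a_i$. So $F$ is a $C^1$ gradient step with derivative $T$ at the origin. For small $a_0$, we have $\norm{DF-T}\le\min\{\zeta/L,(1-\rho)/2\}$. The function $f$ with $\nabla f=L(I-F)$ then has the required Hessian and is strongly convex.

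Each step increases the depth by at least $\beta$. After the first shell that it meets in stage $i$, an orbit enters every later shell of that stage as Lemma~\ref{lem:shell} requires. Let $\ell_i$ be the length of the part of stage $i$ within $[0,\ell]$. The number of iterates in this part is at most
\[
K_i+\frac{\ell_i}{\log(1/(2a_i))},
\]
where $K_i$ accounts for the initial interval and for the first and last shells met. The constant $K_i$ is independent of the orbit, of the location of the stage and of its number of shells. Choose the numbers of shells so that stage $i\ge2$ begins at a depth at least $i(K_1+\dots+K_i)$. Summing over the stages gives $N(\epsilon)=o(\ell)$, and so $E_k^{1/k}\to0$. \qed

\section{Proof of Theorem~\ref{th:finite}}\label{app:finite}

We first bound the improvement by the standard invariant cone argument. An admissible map has the form $T+q$ with $\norm{q(x)}\le\zeta\norm x$. Let $\rho=\lambda_1\ge\dots\ge\lambda_n=a$ be the eigenvalues of $T$. Let $i$ be the first index with $\lambda_i-\lambda_{i+1}\ge2\zeta$, or $i=n$ if there is none. Then $\lambda_i\ge\rho-2(n-1)\zeta$.

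Split $x=x_++x_-$ between the first $i$ eigenvectors and the rest. If $\norm{x_+}\ge\norm{x_-}$, then
\[
\norm{q(x)_+}+\norm{q(x)_-}\le\sqrt2\,\zeta\norm x\le2\zeta\norm{x_+}.
\]
It follows that $\norm{F(x)_+}\ge\norm{F(x)_-}$ and $\norm{F(x)_+}\ge(\rho-2n\zeta)\norm{x_+}$. Thus $R(n,\zeta)\ge\max\{0,\rho-2n\zeta\}$, which gives the upper bound on $\rho-R(n,\zeta)$.

For the constructions, suppose that $n>(m+1)M$. Let $T$ be diagonal, with the eigenvalues $b+i(\rho-b)/M$ for $1\le i\le M$, a further $mM$ eigenvalues equal to $b$, and the remaining ones equal to $a$. Coordinate lines form a $(b,M,m)$-layout. Fill all positive depths with consecutive shells from Lemma~\ref{lem:shell}, using the same parameters for each. If $Ah\le\zeta$, the resulting map is $\zeta$-admissible. Every orbit segment in the unit ball consists of complete crossings and a bounded number of other steps, none of which increases the norm. Hence $R(n,\zeta)\le\vartheta$.

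Take $h=\zeta/A$, $m=4A$ and
\[
M=\Bigl\lfloor\min\Bigl\{\frac{n-1}{4A+1},\ \frac{\rho-a}{h}\Bigr\}\Bigr\rfloor ,
\]
with $\zeta_0$ so small that $h\le h_0$ and $(\rho-a)/h\ge8A$. If $M\ge8A$, standard shells and (\ref{eq:standard}) give
\[
\rho-R(n,\zeta)\ge Mh/4\ge c\min\{1,n\zeta\}.
\]
If $M<8A$, then $n\le C$. In that case $F=T-\zeta I$, with any symmetric $T$ whose extreme eigenvalues are $a$ and $\rho$, gives $\rho-R(n,\zeta)\ge\zeta\ge cn\zeta$.

Finally, take $b=a$, $h=\zeta/(2A)$, $M=\lceil1/h\rceil$ and $m=\lceil2A/\zeta\rceil$. Then $\vartheta\le a+\zeta$, and $n>(m+1)M$ holds whenever $n\ge C\zeta^{-2}$. \qed

\end{document}
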